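# $XX^t$ Can Be as Cheap as Its Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of multiplications needed to compute $XX^t$ for $X\in\mathbb R^{n\times m}$ when $n$ is fixed and $m$ grows. The trace of $XX^t$ alone needs $nm$ multiplications. We give an algorithm, GXTX, that obtains the whole matrix with $nm+o(m)$. For $n\ge4$ the optimum is $nm+\Theta(m^{1-1/\delta})$, where $\delta=n(n+1)/2-1$, and complex coefficients do not lower it. For $n\le3$ the optimum is $nm+O(1)$. The leading term is also attained for block matrices, with no recursive calls. As a consequence, for $n\ge4$ the optimal cost of $XX^t$ is asymptotically one half of the optimal cost of a general product of the same shape.

## 1 Introduction

| Shape of real $X$ | Best previous count known to us | This work | Lower bound |
|---|---|---|---|
| $2\times m$ | $2.5m$ [14] | $2m+1$ | $2m$ |
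| $3\times m$ | $4.5m$ [14] | $3m+6$ | $3m$ |
| $4\times m$ | $7m$ [14] (RXTX: $8.5m$) | $5m+10$ and $4m+O(m^{8/9})$ | $4m+\Omega(m^{8/9})$ |
| $n\times m$, $n\ge4$ | $n^{1+o(1)}m$ [8] | $nm+O(m^{1-1/\delta})$ | $nm+\Omega(m^{1-1/\delta})$ |
| $4\times m$ blocks | $4.5m$ general products and $3.5m$ recursive calls [15] | $4m+o(m)$ general products, no recursive calls | $4m$ in total |

**Table 1.** Number of multiplications for $XX^t$ when $m$ is a large multiple of $4$. Linear combinations with constant coefficients are not counted. The exponent $1+o(1)$ refers to $n\to\infty$.

---

**Algorithm 1.** GXTX, a grid algorithm for $XX^t$

**Input:** $X\in\mathbb R^{n\times m}$, $n\ge2$.

**Constants:** the symmetric $n\times n$ matrices $S_0,\dots,S_\delta$ for which the forms $w^tS_jw$ are the monomials $w_aw_b$, $a\le b$, with $w^tS_0w=w_n^2$.

**Output:** the entries $G_j=\operatorname{tr}(X^tS_jX)$ of $XX^t$.

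1. Put $d=\lceil m^{1/\delta}\rceil$. Label the columns $x_p$ of $X$ by distinct points $p\in\{1,\dots,d\}^\delta$. Write $p\sim_jq$ if the labels $p,q$ differ in coordinate $j$ and in no other.
2. For each label $p$, form
$$y_p=S_0x_p+\sum_{j=1}^{\delta}\ \sum_{q\sim_jp}\frac{2S_j-(p_j+q_j)S_0}{q_j-p_j}\,x_q .$$
3. For each label $p$, compute $u_p=x_p^ty_p$. (**$n$ multiplications per column**)
4. For each grid line $\ell$ in each direction $j$, form $s=\sum_{p\in\ell}x_p$ and $s'=\sum_{p\in\ell}p_jx_p$, and compute $v_\ell=s^tS_js-s^tS_0s'$. (**2 multiplications per line**)
5. Return $G_0=\sum_pu_p$ and, for $j\ge1$, $\;G_j=\sum_pp_ju_p+\sum_{\ell\text{ in direction }j}v_\ell$.

---

Rybin, Zhang and Luo [11] found RXTX, which computes $XX^t$ for a $4\times4$ block matrix from 26 general products and 8 recursive calls. They, and the authors who improved on them, measure the gain on square matrices against a fixed algorithm for general products. Two of their motivating applications are covariance matrices and linear regression. There the columns of $X$ are samples, and $m$ is usually much larger than $n$. This suggests a different question: **how many multiplications does one column cost?** With four rows, the definition of $XX^t$ spends 10 per column and RXTX spends 8.5.

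We show that the answer is 4, and that it is $n$ for $n$ rows. Thus the $n(n+1)/2$ entries of $XX^t$ cost asymptotically as much as the single number $\operatorname{tr}XX^t$. Algorithm 1 attains this bound. For $n\ge4$ its second-order term is also optimal, up to a factor depending on $n$. We then treat small $n$ and noncommuting blocks by separate constructions. All results concern the number of multiplications. The algorithms use many linear operations, and we make no claim about running time.

### 1.1 Related Works

For square real matrices, the ratio $26/41$ of RXTX to Strassen's algorithm was lowered to $22/37$ by Khoruzhii, Gelß and Pokutta [5] and to $18/35$ by Yang and Jang [15]. The latter scheme uses 18 general products and 14 recursive calls. Yang and Jang also prove that every real scheme on $4\times4$ blocks needs at least 17 general products, or $4.25$ per column. On wider formats, Theorem 3 goes below that figure. Dumas, Pernet and Sedoglavic [2] reach the ratio $1/2$ using a matrix $J$ with $JJ^t=-I$, which does not exist over $\mathbb R$.

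For scalar entries, Winograd's inner product identity [14] gives $n(n+3)/4$ multiplications per column. The bound of Lotti and Romani [8] for long rectangular products gives $n^{1+o(1)}$ per column. We know of no earlier determination of the cost per column of real $XX^t$.

Several of our tools are borrowed. Theorems 1 and 3 use two classical finite solutions of $AB-BA=I+(\text{rank one})$, namely the Cauchy matrix and the truncated harmonic oscillator. Theorems 2 and 3 use evaluation and interpolation, as in the theory of matrix pencils [3]. Theorem 2 works modulo polynomials for which $-1$ is a square; Caday [1] uses integer moduli with this property for Gram products. Lower bounds from commutators of small rank go back to Strassen [13]. Our lower bound also uses Petridis's proof of Plünnecke's inequality [9], which Lecouvey [7] adapted to dimensions, and the minimal-degree argument from the joints problem [4, 10].

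## 2 Analysis of GXTX

We use the following notation.

- $L_{\mathbb F}(n,m)$ is the least number of products of two linear forms in the entries of $X$ whose span over $\mathbb F$ contains every entry of $XX^t$. Thus $L_{\mathbb C}\le L_{\mathbb R}\le L_{\mathbb Q}$.
- $M(n,m)$ is the same quantity over $\mathbb R$ for the general product $YZ^t$ of two $n\times m$ matrices.
- $B(n,m)$ is the least number of general products in a real scheme for $n\times m$ block matrices. A general product is $YZ^t$, where $Y,Z$ are linear combinations of blocks. As in [2, 15], the outputs are linear combinations of the products and their transposes.
- $\delta=n(n+1)/2-1$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n$.

Over an infinite field, a family of quadratic forms that can be computed with $r$ nonscalar multiplications and divisions lies in the span of $r$ products of linear forms [12]. Our lower bounds on $L_{\mathbb F}$ therefore hold for all arithmetic circuits.

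### 2.1 Number of multiplications

**Theorem 1.** For $n\ge2$, Algorithm 1 is correct, and
$$nm\le L_{\mathbb R}(n,m)\le L_{\mathbb Q}(n,m)\le nm+2\delta\lceil m^{1/\delta}\rceil^{\delta-1}.$$

*Proof.* With fewer than $nm$ real products, some real $X\ne0$ annihilates every left factor. Then all outputs vanish, although $\operatorname{tr}XX^t>0$. This proves the first inequality.

For $p\sim_jq$ put
$$w_{pq}=\frac{x_p^t\big(2S_j-(p_j+q_j)S_0\big)x_q}{q_j-p_j}.$$
Then $w_{qp}=-w_{pq}$ and $u_p=x_p^tS_0x_p+\sum_qw_{pq}$. Hence $\sum_pu_p=G_0$.

In $\sum_pp_ju_p$, an unordered pair $\{p,q\}$ contributes $(p_j-q_j)w_{pq}$. This is zero unless $p\sim_jq$. Therefore
$$\sum_pp_ju_p=\sum_pp_j\,x_p^tS_0x_p-\sum_{\{p,q\}:\,p\sim_jq}x_p^t\big(2S_j-(p_j+q_j)S_0\big)x_q .$$
For a line $\ell$ in direction $j$, expanding $s$ and $s'$ gives
$$v_\ell=\sum_{p\in\ell}x_p^t(S_j-p_jS_0)x_p+\sum_{\{p,q\}\subset\ell,\ p\ne q}x_p^t\big(2S_j-(p_j+q_j)S_0\big)x_q .$$
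Adding all these $v_\ell$ to the previous equation leaves $\sum_px_p^tS_jx_p=G_j$.

Step 3 uses $nm$ multiplications. Each of $s^tS_js$ and $s^tS_0s'$ is a single product, and there are $\delta d^{\delta-1}$ lines. ∎

### 2.2 Matrices with few rows

For $n\le3$ the second-order term can be made constant. The same method gives a bound for $n=4$ that improves on earlier counts for every even $m\ge6$. Odd $m$ is handled by appending a zero column.

**Theorem 2.** For even $m$,
$$L_{\mathbb Q}(2,m)\le2m+1,\qquad L_{\mathbb Q}(3,m)\le3m+6,\qquad L_{\mathbb Q}(4,m)\le5m+10 .$$

*Proof.* Encode a column $w$ as a polynomial in $z$ of degree $h$:

| $n$ | $h$ | encoding |
|---|---|---|
| 2 | 1 | $w_1+w_2z$ |
| 3 | 3 | $w_1+w_2z+w_3(z^2+z^3)$ |
| 4 | 5 | $w_1+w_2z^2+w_3z^3+w_4(z+z^4+z^5)$ |

In each case the pairwise products of the basis polynomials, squares included, are linearly independent. For $n=2,3$ their degrees are distinct. For $n=4$ they are $1,z^2,z^3,z^4,z^5,z^6$, the polynomial $z+z^4+z^5$, and three polynomials of degrees $7,8,10$.

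For $1\le j\le m/2$, let $a_j,b_j$ encode columns $2j-1$ and $2j$, and write
$$F_j=a_j^2+b_j^2=\sum_iF_{j,i}z^i .$$
By the independence just noted, the entries of $XX^t$ are linear combinations of the coefficients of $\sum_jF_j$.

The polynomials $P_j=z^{2h}+j^2$ are pairwise coprime, and their product $P$ has degree $N=hm$. Let $\mu_r$ be the coefficient of $z^{-r}$ in the expansion of $\sum_jF_j/P_j$ at infinity. We claim that $\mu_1,\dots,\mu_s$ can be computed with $N+s-1$ multiplications.

By the Chinese remainder theorem there are polynomials $f,g$ of degree less than $N$, with coefficients linear in $X$, such that
$$f\equiv a_j+\frac{z^h}{j}b_j,\qquad g\equiv\Big(a_j-\frac{z^h}{j}b_j\Big)\frac{P}{P_j}\pmod{P_j}.$$
Since $(z^h/j)^2\equiv-1\pmod{P_j}$, we have $fg\equiv\sum_jF_jP/P_j\pmod P$. So $fg/P-\sum_jF_j/P_j$ is a polynomial. Writing $f=\sum_{i<N}f_iz^i$ and $g/P=\sum_{i\ge1}\beta_iz^{-i}$, we get $\mu_r=\sum_if_i\beta_{i+r}$.

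Choose $N+s-1$ distinct rationals $\tau_k$. Solve the Vandermonde system $\beta_i=\sum_k\omega_k\tau_k^{i-1}$, $1\le i\le N+s-1$. The $\omega_k$ are linear in $X$, and
$$\mu_r=\sum_k\tau_k^{r-1}\cdot f(\tau_k)\,\omega_k\qquad(1\le r\le s).$$
This proves the claim.

Long division gives
$$\mu_r=\sum_jF_{j,2h-r}\quad(1\le r<2h),\qquad \mu_{2h}=\sum_j(F_{j,0}-j^2F_{j,2h}),\qquad \mu_{2h+1}=-\sum_jj^2F_{j,2h-1}.$$

For $n=2$ take $s=2$, and also square the $m$ entries of the second row. The squares give every $F_{j,2}$, and then $\mu_1,\mu_2$ give the other two coefficients. The total is $2m+1$.

For $n=3,4$ take $s=2h+1$. The encoding begins with $w_n(z^h+z^{h-1})$, so $F_{j,2h-1}=2F_{j,2h}$. The two missing coefficients are therefore $\sum_jF_{j,2h}=\mu_1/2$ and $\sum_jF_{j,0}=\mu_{2h}-\mu_{2h+1}/2$. The total is $hm+2h$. ∎

### 2.3 Block matrices

Theorems 1 and 2 use commutativity of the entries. The leading term does not depend on it.

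**Theorem 3.** $\;nm\le B(n,m)\le nm+O(m^{1-1/n^2})$.

*Proof.* The lower bound follows from the trace argument of Theorem 1, applied to $1\times1$ blocks.

For the upper bound put $\nu=n^2$ and $d=\lceil m^{1/\nu}\rceil$. Pad $X$ with zeros to $d^\nu$ block columns, and index its blocks $X_\alpha$ by the standard basis of $\mathbb R^n\otimes(\mathbb R^d)^{\otimes\nu}$. For a matrix $C$ on this space, set
$$\Phi(C)=\sum_{\alpha,\beta}C_{\alpha\beta}X_\alpha X_\beta^t .$$
Then $\Phi(C^t)=\Phi(C)^t$, and $\Phi(C)$ is a sum of $\operatorname{rank}C$ general products.

Let $E_{ab}$ denote the matrix units. Let $T_1,\dots,T_\nu$ be the $n\times n$ matrices $E_{aa}$ and $E_{ab}\pm E_{ba}$ with $a<b$. They form a basis, and $T_j^t=\epsilon_jT_j$ with $\epsilon_j=\pm1$. It suffices to compute every $\Phi(T_j\otimes I)$.

Let $A$ be the $d\times d$ matrix whose only nonzero entries are $A_{k,k+1}=\sqrt k$. Then $AA^t-A^tA=I-dE_{dd}$. Let $Z_j$, $H_j$ and $\Pi_j$ act on the $j$-th factor $\mathbb R^d$ as
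$$A+\epsilon_jA^t,\qquad \tfrac12(A^t-\epsilon_jA),\qquad dE_{dd},$$
respectively, and as the identity on the other factors. Then
$$Z_j^t=\epsilon_jZ_j,\qquad H_j^t=-\epsilon_jH_j,\qquad Z_jH_j-H_jZ_j=I-\Pi_j,$$
and $Z_j$ commutes with $H_i$ for $i\ne j$.

The matrix $K=\sum_iT_i\otimes H_i$ is skew-symmetric. For $C_j=(I\otimes Z_j)K$ it follows that
$$C_j+\epsilon_jC_j^t=(I\otimes Z_j)K-K(I\otimes Z_j)=T_j\otimes(I-\Pi_j).$$
Hence
$$\Phi(T_j\otimes I)=\Phi(C_j)+\epsilon_j\Phi(C_j)^t+\Phi(T_j\otimes\Pi_j).$$
The last terms cost at most $2\nu d^{\nu-1}$ products in total.

The matrix $A\pm A^t$ is tridiagonal with nonzero subdiagonal, so it is similar over $\mathbb R$ to a companion matrix. Changing one column of a companion matrix gives it the eigenvalues $1,\dots,d$. Thus $I$ and $A\pm A^t$ lie in the span of $d+1$ real rank-one matrices. Taking tensor products gives $(d+1)^\nu$ rank-one matrices $W$ whose span contains all the $Z_j$. All the $C_j$ then lie in the span of the matrices $(I\otimes W)K$, each of rank at most $n$. So
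$$B(n,m)\le n(d+1)^\nu+2\nu d^{\nu-1}=nm+O(m^{1-1/\nu}).\qquad∎$$

### 2.4 Optimality of GXTX

**Theorem 4.** Let $n\ge4$. If the entries of $XX^t$ lie in the span of $R$ squares of complex linear forms, then
$$R\ge2nm+\Omega(m^{1-1/\delta}).$$
Consequently, for $\mathbb F=\mathbb Q,\mathbb R,\mathbb C$,
$$L_{\mathbb F}(n,m)=nm+\Theta(m^{1-1/\delta}).$$

*Proof.* A product is a difference of two squares, so the second statement follows from the first and Theorem 1.

Steps 1 and 2 show that an algorithm with $R$ close to $2nm$ contains a Leibniz rule in $\delta$ variables, up to errors of small rank. Steps 3 and 4 bound how small these errors can be.

**Setup.** Discard unused squares and put $\Delta=\max(R-2nm,0)$. We must show that $\Delta=\Omega(m^{1-1/\delta})$, and we may assume $\Delta\le m$.

For linear maps, write $F\approx G$ if $\operatorname{rank}(F-G)=O(\Delta)$. This relation is preserved by composition with any linear map, and by linear combinations of $O(1)$ relations. Let $V=\mathbb C^m$, with the bilinear form $\langle v,w\rangle=v^tw$. Orthogonal complements refer to this form.

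The $R$ linear forms define a map $\iota:\mathbb C^{n\times m}\to\mathbb C^R$. By polarization, there are diagonal $R\times R$ matrices $c(S)$, linear in the symmetric $n\times n$ matrix $S$, such that
$$\operatorname{tr}(x^tSy)=(\iota x)^tc(S)(\iota y),\qquad\text{that is,}\qquad \iota^tc(S)\,\iota x=Sx. \tag{1}$$
In particular, $\iota$ is injective.

For $u,\xi\in\mathbb C^n$ put $c_\xi=c(\xi\xi^t)$, and define $\iota_u:V\to\mathbb C^R$ by $\iota_uv=\iota(uv^t)$. No diagonal entry of $c$ is identically zero, and the matrices $\xi\xi^t$ span the symmetric matrices. So $c_\xi$ is invertible for all $\xi$ in a nonempty Zariski open set. We may change basis in $\mathbb C^n$ freely, because $x\mapsto\iota(g^{-1}x)$ and $S\mapsto c(g^tSg)$ again satisfy (1).

**Step 1.** *Let $\xi,\eta$ be independent, with $c_\xi,c_\eta$ invertible. Then there is $Z:V\to V$ such that $c_\xi\iota_u\approx c_\eta\iota_uZ$ whenever $\xi^tu=\eta^tu=0$.*

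We may take $\xi=e_1$ and $\eta=e_2$. In this step $x_a\in V$ denotes the $a$-th row of $x$. Let
$$\Gamma=\{(x,x'):\ c_\xi\iota x=c_\eta\iota x'\}.$$
Either member of a pair in $\Gamma$ determines the other. Applying $\iota^t$ shows that $x_1=0$ and $x_2'=0$ on $\Gamma$.

The spaces $c_\xi\iota\{x:x_1=0\}$ and $c_\eta\iota\{x':x_2'=0\}$ have dimension $(n-1)m$. Both lie in $\ker\iota^t$, which has dimension at most $nm+\Delta$. Hence
$$\dim\Gamma\ge(n-2)m-\Delta .$$
Diagonal matrices commute, so (1) gives
$$\operatorname{tr}(x^tSy')=\operatorname{tr}(x'^{\,t}Sy)\qquad\text{for all }(x,x'),(y,y')\in\Gamma\text{ and symmetric }S. \tag{2}$$

Let $A=\{x_2:(x,x')\in\Gamma\}$ and $A'=\{x_1':(x,x')\in\Gamma\}$, and let $A_0=A\cap A'^\perp$. Denote their dimensions by $\alpha,\alpha',\alpha_0$. Taking $S=E_{1b}+E_{b1}$ and $S=E_{2b}+E_{b2}$ in (2) gives, for $(y,y')\in\Gamma$,
$$y_1'=0\ \Rightarrow\ \text{all }y_b\in A'^\perp,\qquad\qquad y_2=0\ \Rightarrow\ \text{all }y_b'\in A^\perp. \tag{3}$$

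Let $\Gamma_1\subset\Gamma$ be defined by $y_1'=0$, and $\Gamma_0\subset\Gamma_1$ by $y_2=0$. We have $\dim\Gamma_1\ge(n-2)m-\Delta-\alpha'$. By (3), the rows $(y_2,\dots,y_n)$ embed $\Gamma_1$ in $A_0\oplus(A'^\perp)^{n-2}$. Comparing dimensions, and then exchanging the roles of $\xi$ and $\eta$, gives
$$(n-3)\alpha'\le\alpha_0+\Delta\le\alpha+\Delta,\qquad (n-3)\alpha\le\alpha'+\Delta. \tag{4}$$
If $n\ge5$, adding these inequalities gives $\alpha+\alpha'\le2\Delta$.

Suppose $n=4$. The image of $\Gamma_1$ has codimension at most $\alpha_0-\alpha'+\Delta\le2\Delta$ in $A_0\oplus(A'^\perp)^2$, and this space contains $A_0^3$. So the pairs in $\Gamma_1$ with $y_2,y_3,y_4\in A_0$ form a space $\Gamma_2$ of dimension at least $3\alpha_0-2\Delta$.

Take $(x,x')\in\Gamma_0$ and $(y,y')\in\Gamma_2$. The rows of $x'$ lie in $A^\perp$ by (3), and the rows of $y$ lie in $A$. So (2) with $S=I$ reads
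$$\langle x_3,y_3'\rangle+\langle x_4,y_4'\rangle=0 .$$
The rows $(x_3,x_4)$ embed $\Gamma_0$ in $V^2$, and the rows $(y_3',y_4')$ embed $\Gamma_2$ in $V^2$. The two images are orthogonal, so
$$(2m-\Delta-\alpha-\alpha')+(3\alpha_0-2\Delta)\le2m .$$
By (4), $\alpha+\alpha'\le2\alpha_0+3\Delta$. It follows that $\alpha_0\le6\Delta$ and $\alpha+\alpha'\le15\Delta$.

Thus $\dim\Gamma_0\ge(n-2)m-16\Delta$ for every $n\ge4$. The first two rows of both $x$ and $x'$ vanish on $\Gamma_0$. So $\Gamma_0$ is the graph of a map into $V^{n-2}$, defined on a subspace of codimension $O(\Delta)$ in $V^{n-2}$. Extend it to an endomorphism $T$ of $V^{n-2}$.

By (2), $(S\otimes I)T\approx T^t(S\otimes I)$ for every symmetric $S$ of size $n-2$. The case $S=I$ gives $T\approx T^t$, so $(S\otimes I)T\approx T(S\otimes I)$. Taking $S=E_{aa}$ shows that the off-diagonal blocks of $T$ are $\approx0$. Taking $S=E_{ab}+E_{ba}$ shows that $T_{aa}\approx T_{bb}$. Hence $T\approx I\otimes Z$ for some $Z$, which proves Step 1.

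**Step 2.** Choose the basis so that $c(S_0)$ is invertible, where $S_0=e_ne_n^t$. Put $D_S=c(S_0)^{-1}c(S)$.

*There are maps $Z_S:V\to V$, linear in $S$, and $\kappa_w:V\to\mathbb C^R$, linear in $w\in\mathbb C^n$, such that*
$$D_S\iota_u\approx\iota_uZ_S+\kappa_{Su}\quad(u_n=0),\qquad\qquad D_S\kappa_w\approx\kappa_wZ_S, \tag{5}$$
*and such that the map $\kappa:(v_1,\dots,v_n)\mapsto\sum_a\kappa_{e_a}v_a$ is injective.*

Call $\xi$ good if $c_\xi$ is invertible and $\xi_1\ne0$. Put $U_\xi=\{u:\xi^tu=u_n=0\}$. Since $\iota$ is injective, there are maps $\pi_b:\mathbb C^R\to V$ with $\pi_b\iota_u=u_bI$. Step 1 with $\eta=e_n$ gives
$$u_b'\,D_{\xi\xi^t}\iota_u-\iota_u\pi_bD_{\xi\xi^t}\iota_{u'}\approx0\qquad(\xi\text{ good};\ u,u'\in U_\xi;\ 1\le b\le n).$$
These maps are values of $n$ polynomials of degree 4 in $(\xi,u,u')$, so they span a space of dimension $O(1)$. Their common kernel $V_1$ therefore has codimension $O(\Delta)$.

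For each good $\xi$, fix $u'\in U_\xi$ and $b$ with $u_b'=1$. This gives a map $Z(\xi):V_1\to V$ such that, exactly,
$$D_{\xi\xi^t}\iota_u=\iota_uZ(\xi)\quad\text{on }V_1,\text{ for all }u\in U_\xi .$$
Take $u=\xi_1e_2-\xi_2e_1$ and apply $\pi_2$ and $\pi_1$. We find that $\xi_1Z(\xi)$ and $\xi_2Z(\xi)$ are given by cubic forms $C_1,C_2$ in $\xi$. Since $\xi_2C_1=\xi_1C_2$, the form $C_1$ is divisible by $\xi_1$. So $Z(\xi)$ is a quadratic form, that is, $Z(\xi)=Z_{\xi\xi^t}$ with $Z_S$ linear in $S$.

On $V_1$, the expression $D_{\xi\xi^t}\iota_u-\iota_uZ_{\xi\xi^t}$, with $u_n=0$, is quadratic in $\xi$ and linear in $u$. It vanishes on a nonempty open subset of the irreducible quadric $\sum_{a<n}\xi_au_a=0$. It therefore equals $(\xi^tu)\kappa_\xi$ with $\kappa_\xi$ linear in $\xi$. Extend $Z_S$ and $\kappa_w$ by zero on a fixed complement of $V_1$. The first relation in (5) now holds for $S=\xi\xi^t$, and by linearity for all $S$.

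Next let $\xi,\eta,e_n$ be independent. Put $S=\xi\xi^t$ and $S'=\eta\eta^t$, and let $u\in U_\xi$. Expanding $D_SD_{S'}\iota_u=D_{S'}D_S\iota_u$ by the first relation gives
$$\iota_u(Z_SZ_{S'}-Z_{S'}Z_S)+(\eta^tu)(D_S\kappa_\eta-\kappa_\eta Z_S)\approx0 .$$
Since $n\ge4$, we can choose $u\ne0$ with $\eta^tu=0$. This shows that $Z_SZ_{S'}\approx Z_{S'}Z_S$. Choosing instead $\eta^tu=1$ then gives $D_S\kappa_\eta\approx\kappa_\eta Z_S$. Such pairs $(\xi,\eta)$ are dense, so the tensors $\xi\xi^t\otimes\eta$ span all $S\otimes w$. The second relation in (5) follows.

Finally, apply $\iota^tc(S_0)$ to the first relation and use (1) and $S_0u=0$. Every $w$ has the form $Su$ with $u_n=0$, so $\iota^tc(S_0)\kappa_w\approx(v\mapsto wv^t)$. Hence $\dim\ker\kappa=O(\Delta)$. Since $R\ge nm$, a change of rank $O(\Delta)$ makes $\kappa$ injective, and such a change preserves (5).

**Step 3.** Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $z_1,\dots,z_\delta$. For a subspace $G$ of a module, $\mathcal P_kG$ denotes the span of all products.

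*Let $G\ne0$ be a finite-dimensional subspace of a $\mathbb C[z_1,\dots,z_\delta]$-module, with $\dim\mathcal P_1G\le\lambda\dim G$. Then some nonzero subspace $G'\subset G$ satisfies $\dim\mathcal P_kG'\le\lambda^k\dim G'$ for all $k$.*

This is Petridis's argument [9, 7]. Choose a nonzero $G'\subset G$ that minimizes $\lambda'=\dim\mathcal P_1G'/\dim G'$, so that $\lambda'\le\lambda$. Let $f_1,f_2,\dots$ be a basis of $\mathcal P_k$, and set
$$W_i=f_1G'+\dots+f_iG',\qquad N_i=\{g\in G':f_ig\in W_{i-1}\}.$$
Then $W_i/W_{i-1}\cong G'/N_i$, while $\mathcal P_1W_i/\mathcal P_1W_{i-1}$ is a quotient of $\mathcal P_1G'/\mathcal P_1N_i$. By minimality, the latter has dimension at most $\lambda'\dim(G'/N_i)$. Summing over $i$ gives $\dim\mathcal P_{k+1}G'\le\lambda'\dim\mathcal P_kG'$, which proves Step 3.

**Step 4.** *We have $\Delta=\Omega(m^{1-1/\delta})$.*

Take $S_1,\dots,S_\delta$ from Algorithm 1. The $i$-th diagonal entries of $D_{S_1},\dots,D_{S_\delta}$ form a point $p_i\in\mathbb C^\delta$. Let a polynomial $f$ act on $\mathbb C^R$ by multiplying coordinate $i$ by $f(p_i)$.

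From now on $1\le a,a'\le n$ and $1\le b<n$. We abbreviate $\kappa_a=\kappa_{e_a}$ and $\iota_b=\iota_{e_b}$. Let $f_{ab}$ be the $(a,b)$ entry of $\sum_j(\partial f/\partial z_j)S_j$. Up to nonzero constants, the $f_{ab}$ are exactly the $\delta$ partial derivatives of $f$.

By the Leibniz rule, the formula
$$f\cdot\big((g_a)_a,(h_b)_b\big)=\Big((fg_a)_a,\ \big(fh_b-\textstyle\sum_af_{ab}g_a\big)_b\Big)$$
makes $(\mathbb C^R)^{2n-1}$ a module over the polynomial ring. The map $\gamma(v)=((\kappa_av)_a,(\iota_bv)_b)$ is injective, and (5) says that $z_j\cdot\gamma\approx\gamma Z_{S_j}$. So Step 3 applies to $G=\gamma(V)$ with $\lambda=1+O(\Delta/m)$. Write the resulting subspace as $G'=\gamma(V')$.

Put $k=\lceil\delta R^{1/\delta}\rceil$. Then $k=O(m^{1/\delta})$ and $\dim\mathcal P_k\ge(1+k/\delta)^\delta>R$. Let $Q$ be a complement of $G'$ in $\mathcal P_kG'$, so that
$$\dim Q\le(\lambda^k-1)\dim V'. \tag{6}$$
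We will show that $\dim V'=O(\dim Q)$.

Let $Q_0\subset\mathbb C^R$ be the sum of the $2n-1$ projections of $Q$. For $f\in\mathcal P_k$ and $v\in V'$, define $f*v\in V'$ by $f\cdot\gamma(v)\in\gamma(f*v)+Q$. Then
$$f\kappa_av\equiv\kappa_a(f*v),\qquad f\iota_bv-\sum_af_{ab}\kappa_av\equiv\iota_b(f*v)\pmod{Q_0}. \tag{7}$$
Let $V_0\subset V$ be the sum of the $n$ projections of $\kappa^{-1}(Q_0)\subset V^n$, and set
$$Q_1=Q_0+\sum_a\kappa_aV_0+\sum_b\iota_bV_0 .$$
Since $\kappa$ is injective, $\dim Q_1=O(\dim Q)$. For $v\in V'$ and $f,\phi_a\in\mathcal P_k$, (7) has two consequences.

- **(i)** If $f\kappa_1v=0$, then $f*v\in V_0$. Hence $f\iota_bv-\sum_af_{ab}\kappa_av\in Q_1$ for all $b$.
- **(ii)** If $\sum_a\phi_a\kappa_av=0$, then every $\phi_a*v$ lies in $V_0$. Hence $\phi_a\kappa_{a'}v\in Q_1$ for all $a,a'$.

For $Y\subset\{1,\dots,R\}$, let $V_Y$ be the space of $v\in V'$ for which every $\kappa_av$ is supported on $Y$. Let $\rho(Y)$ be the dimension of the projection $Q_1|_Y$ of $Q_1$ to the coordinates in $Y$.

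Suppose $f\in\mathcal P_k$ vanishes at $p_i$ for all $i\in Y$. Let $Y'$ be the set of $i\in Y$ for which the gradient of $f$ also vanishes at $p_i$. We claim that
$$\dim V_Y-\dim V_{Y'}\le(n+n^3)\big(\rho(Y)-\rho(Y')\big). \tag{8}$$

Let $N$ be the kernel of $Q_1|_Y\to Q_1|_{Y'}$. Its dimension is $\rho(Y)-\rho(Y')$. For $v\in V_Y$ we have $f\kappa_1v=0$, so (i) applies. Restricting its conclusion to $Y$, where $f$ vanishes, gives
$$\Big(\sum_af_{ab}\kappa_av\Big)\Big|_Y\in N\qquad\text{for all }b .$$
These vectors are linear in $v$, so they all vanish on a subspace of $V_Y$ of codimension at most $n\dim N$. The sums are supported on $Y$, so on this subspace $\sum_af_{ab}\kappa_av=0$.

There (ii) gives $(f_{ab}\kappa_{a'}v)|_Y\in N$ for all $a,a',b$. All of these vanish on a further subspace of codimension at most $n^3\dim N$. At each $i\in Y\setminus Y'$ some $f_{ab}(p_i)$ is nonzero, so this last subspace lies in $V_{Y'}$. This proves (8).

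If $Y\ne\emptyset$, choose a nonzero $f$ of least degree that vanishes at all $p_i$ with $i\in Y$. Its degree is positive, and it is at most $k$ because $\dim\mathcal P_k>R$. Some partial derivative of $f$ is nonzero and has smaller degree, so $Y'\ne Y$. Repeating this takes us from $\{1,\dots,R\}$, where $V_Y=V'$, to $\emptyset$, where $V_Y=0$. Summing (8) along the way gives
$$\dim V'\le(n+n^3)\dim Q_1=O(\dim Q).$$

By (6), $\lambda^k\ge1+\Omega(1)$. Since $\lambda=1+O(\Delta/m)$, we conclude that $\Delta=\Omega(m/k)=\Omega(m^{1-1/\delta})$. ∎

### 2.5 Comparison with general products

Theorem 4 also limits what recursive calls can save. On scalars a recursive call is one square and a general product is two. So for $n\ge4$, a block scheme with $g$ general products and $q$ recursive calls has $g+q/2>nm$. Theorem 3 is therefore asymptotically optimal even if recursive calls are charged half price.

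We can also compare $XX^t$ with the best possible algorithm for a general product.

**Theorem 5.** For every $n\ge4$,
$$\lim_{m\to\infty}\frac{L_{\mathbb R}(n,m)}{M(n,m)}=\frac12 .$$

*Proof.* Stack $Y$ on top of $Z$ to form $X$. Then $YZ^t$ is a block of $XX^t$, so Theorem 1 gives $M(n,m)\le L_{\mathbb R}(2n,m)=2nm+o(m)$.

The symmetric part of $(Y+iZ)(Y-iZ)^t$ is $YY^t+ZZ^t$. So Theorem 4 gives $M(n,m)\ge L_{\mathbb C}(n,2m)\ge2nm$.

Finally, $L_{\mathbb R}(n,m)=nm+o(m)$ by Theorem 1. ∎

## 3 Design Methodology

### 3.1 Description of GXTX as integration by parts

This subsection explains the construction and is not used in the proofs. Replace the columns by a smooth, compactly supported function $x:\mathbb R^\delta\to\mathbb R^n$, and put
$$u=-2x^t\sum_jS_j\,\partial_jx=-\sum_j\partial_j(x^tS_jx).$$
The function $u$ costs $n$ multiplications per point. Integration by parts gives
$$\int p_j\,u(p)\,dp=\int x^tS_jx\,dp .$$
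So one scalar function carries $\delta$ different quadratic forms as its first moments.

The identity rests on the relation $\partial_jp_j-p_j\partial_j=1$. No finite matrices satisfy this relation, because a commutator has trace zero. The Cauchy matrix with off-diagonal entries $1/(p_j-q_j)$ satisfies it up to rank one on each grid line. Step 4 of Algorithm 1 pays for these errors. The terms containing $S_0$ store one more form in the zeroth moment, which saves one dimension of the grid.

### 3.2 Example: a 2-by-4 matrix with nine multiplications

Let $X$ have rows $x,y\in\mathbb R^4$. The definition of $XX^t$ uses 12 multiplications, and Winograd's identity uses 10. We apply Theorem 2 with the nodes $0,\pm1,\pm2$. Put
$$\begin{aligned}
a&=x_1-y_2,& b&=y_1+x_2,& c&=x_3-2y_4,& d&=y_3+x_4/2,\\
a'&=x_1+y_2,& b'&=y_1-x_2,& c'&=x_3+2y_4,& d'&=y_3-x_4/2.
\end{aligned}$$
Compute the four squares $y_1^2,\dots,y_4^2$ and the five products
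$$\begin{aligned}
r_0&=(4a-c)(b'+4d'),\\
r_{\pm1}&=\big(5a-2c\pm(5b-2d)\big)\big(\pm(5a'+8c')-5b'-32d'\big),\\
r_{\pm2}&=\big(8a-5c\pm(16b-10d)\big)\big(\mp(2a'+5c')+b'+10d'\big).
\end{aligned}$$
Then
$$\begin{aligned}
\langle y,y\rangle&=y_1^2+y_2^2+y_3^2+y_4^2,\\
\langle x,y\rangle&=(30r_0+2r_1+2r_{-1}+r_2+r_{-2})/72,\\
\langle x,x\rangle&=(r_1-r_{-1}+r_2-r_{-2})/18+y_1^2+y_2^2+4y_3^2+4y_4^2.
\end{aligned}$$
The five products are a transposed form of polynomial multiplication by evaluation and interpolation [6, §4.6.4].

## 4 Conclusion

For a fixed number of rows, real $XX^t$ costs asymptotically one multiplication per entry of $X$, for scalars and for blocks. In the scalar case, the excess over $nm$ is bounded for $n\le3$ and is $\Theta(m^{1-1/\delta})$ for $n\ge4$. We have not determined the exact additive constants for $n=2,3$, or the exact second-order term for blocks. The results do not improve the known constants for large square matrices.
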